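\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\B}{\mathbb{B}}
\newcommand{\cnf}{\texttt{CNF}}
\newcommand{\dnf}{\texttt{DNF}}
\newcommand{\mods}{\mathrm{mods}}
\renewcommand{\vec}[1]{\bm{#1}}

\title{On the Intelligibility Gap between Boolean Classifiers:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the \emph{intelligibility gap} of Audemard et al.\ (2021): nine explanation and verification queries are tractable for decision trees, and {\sf NP}-hard for six other families of Boolean classifiers. For trees, elementary operations on root-to-leaf paths replace the use of knowledge compilation. For the other families, all 54 hardness results come from one formula, taken with and without a unit clause. Both kinds of neural network are handled by one pair of inequalities, which also closes a gap in the original argument for binarized networks. The only result assumed is the {\sf NP}-hardness of SAT.
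\end{abstract}

\section{Introduction}

\emph{Why is a decision tree easier to question than other classifiers?} Audemard, Bellart, Bounia, Koriche, Lagniez and Marquis \cite{source} made this question precise with the nine explainable AI (XAI) queries of Table~\ref{tab:queries}, taken from \cite{AKM20}. Their main theorem says that decision trees support every one of these queries efficiently, whereas every one is {\sf NP}-hard for \dnf\ formulae, decision lists, random forests, boosted trees, Boolean multilayer perceptrons and binarized neural networks.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
\textbf{Query} & \textbf{Subject} & \textbf{Operation on tree paths}\\
\hline
EMC & minimum-cardinality explanations & projection\\
DPI & one prime implicant explanation & consistency test\\
ECO & counterfactual explanations & projection\\
\hline
CIN & size of a class & completion\\
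EIN & members of a class & completion\\
IMA & mandatory and forbidden features & consistency test\\
IIR & irrelevant features & consistency test\\
IMO & monotone and anti-monotone features & consistency test\\
MCP & largest distance from a prototype & projection\\
\hline
\end{tabular}
\caption{The nine queries, and how they are answered for a decision tree.}
\label{tab:queries}
\end{table}

The proof in \cite{source} derives tractability from results on knowledge compilation \cite{AKM20,KLMT13}. It obtains hardness query by query, and then translates \cnf\ formulae into each family. Parts of the theorem have also been treated directly. Prime implicant explanations for trees can be found greedily \cite{IIM20}, and counterfactual or contrastive explanations can be found leaf by leaf \cite{AH19,power,HIIM21}. Ordyniak et al.\ \cite{OPRS24} trace the hardness of several abductive and contrastive explanation problems to a common source, the problem of deciding whether a classifier is constant.

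This paper proves the whole theorem from the definitions. The main simplification concerns binarized networks, which require the longest construction in \cite{source}. Such a network has no zero weights, so a neuron testing a clause $s\geq 1$ cannot ignore the other variables. We give it their signed sum $r$, and test both $s+r\geq 1$ and $s-r\geq 1$. Adding the two tests recovers the clause, and duplicating the variables makes $r$ vanish on every intended model. This adapts a device of Frances and Litman \cite{FL97} from coding theory. All six families can then represent exactly the same two sets of instances, and the hardness of the nine queries is read off these sets.

Sections~\ref{sec:prelim}--\ref{sec:queries} fix the notation, the classifiers and the queries. Section~\ref{sec:main} contains the proof, followed by a comparison with earlier arguments, and Section~\ref{sec:concl} concludes.

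\section{Formal Preliminaries}\label{sec:prelim}

Let $\B=\{0,1\}$ and $[n]=\{1,\dots,n\}$. An \emph{instance} over the features $X_n=\{x_1,\dots,x_n\}$ is a vector $\vec x\in\B^n$. We write $\vec 0$ and $\vec 1$ for the constant vectors, $\leq$ for the coordinatewise order, and $d$ for the Hamming distance. The instance $\vec x[x_i\leftarrow b]$ is $\vec x$ with its $i$th coordinate set to $b$.

A \emph{literal} is a variable $v$ or its negation $\overline v$. A \emph{term} is a conjunction of literals, a \emph{clause} is a disjunction of literals, and a \cnf\ formula is a conjunction of clauses. We assume that no variable occurs twice in a clause, since repeated literals and valid clauses can be deleted. The set of models of a formula $\varphi$ is $\mods(\varphi)$. A term has a model exactly when it contains no two opposite literals. We identify an instance with the term of which it is the only model.

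A \emph{classifier} $\rho$ is a representation of a function $\B^n\to\B$. Its \emph{classes} are
\[
C_c(\rho)=\{\vec z\in\B^n:\rho(\vec z)=c\}\qquad(c\in\B),
\]
written $C_c$ when $\rho$ is clear. The list of features belongs to the input, so ``polynomial'' means polynomial in $n$ and the size of the remaining input. As in \cite{source}, {\sf NP}-hardness refers to Cook reductions. We use the fact that SAT, the satisfiability problem for \cnf\ formulae, is {\sf NP}-hard \cite{Cook71}.

\section{Boolean Classifiers}\label{sec:classifiers}

The seven families are those of \cite{source}.

\paragraph{\dnf\ formulae.} Such a formula is a disjunction of terms, and its positive instances are its models.

\paragraph{Decision lists.} A list $\langle t_1,c_1\rangle,\dots,\langle t_k,c_k\rangle$ pairs terms with labels, and $t_k$ is the empty term $\top$. An instance receives the label of the first term that it satisfies.

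\paragraph{Decision trees.} Each internal node tests a feature and has one child for each value. An instance receives the label of the leaf that it reaches. No feature is tested twice on a path. The \emph{path term} of a leaf is the conjunction of the literals on the path to it, and $P_c$ denotes the set of path terms of the leaves labeled $c$.

\begin{example}\label{ex:tree}
The running example of \cite{source} is the function $x_1\wedge(x_2\vee(x_3\wedge x_4))$. Writing conjunction as juxtaposition, the tree given there has
\[
P_1=\{x_1x_2,\ x_1\overline x_2x_3x_4\},\qquad
P_0=\{\overline x_1\overline x_2,\ \overline x_1x_2,\ x_1\overline x_2\overline x_3,\ x_1\overline x_2x_3\overline x_4\}.
\]
\end{example}

\paragraph{Random forests and boosted trees.} A random forest is a multiset of decision trees, and outputs $1$ when more than half of them do. In a boosted tree, the trees have nonnegative weights summing to $1$, and the output is $1$ when the trees voting $1$ have total weight above $1/2$.

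\paragraph{Boolean multilayer perceptrons.} Neurons are arranged in layers. The first layer holds the instance, and the last is a single output neuron. Each neuron after the first layer reads the vector $\vec u$ of the preceding layer. It returns $1$ if $\vec w\cdot\vec u+b\geq0$ and $0$ otherwise, where $\vec w$ and $b$ are its weights and bias.

\paragraph{Binarized neural networks.} An instance $\vec x$ is presented as $2\vec x-\vec 1\in\{-1,1\}^n$ and passes through a sequence of blocks. Each block first maps its input $\vec u$ to $W\vec u+\vec b$, where \emph{every entry of $W$ is $1$ or $-1$} and $\vec b$ is arbitrary. An internal block then applies batch normalization, a coordinatewise affine map that we always choose to be the identity, and replaces nonnegative coordinates by $1$ and negative ones by $-1$. The final block produces two scores $w_1,w_2$, and the instance is positive when $w_2>w_1$.

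\section{XAI Queries as Computation Problems}\label{sec:queries}

\begin{definition}[Queries about an instance]
The input is a classifier $\rho$ and an instance $\vec x$. Put $c=\rho(\vec x)$.
\begin{itemize}
\item \textbf{EMC.} Enumerate the members of $\{\vec z\in C_c:\vec z\leq\vec x\}$ with the fewest ones.
\item \textbf{DPI.} Return an inclusion-minimal subterm $u$ of $\vec x$ such that $\mods(u)\subseteq C_c$.
\item \textbf{ECO.} Enumerate the members of $C_{1-c}$ nearest to $\vec x$.
\item \textbf{MCP.} Return $\max\{d(\vec x,\vec z):\vec z\in C_c\}$.
\end{itemize}
\end{definition}

\begin{definition}[Queries about a class]
The input is a classifier $\rho$ and a label $c$, together with a term $u$ for IMA, or a feature $x_i$ for IIR and IMO.
\begin{itemize}
\item \textbf{CIN.} Return $|C_c|$.
\item \textbf{EIN.} Enumerate $C_c$.
\item \textbf{IMA.} Decide whether $u$ is \emph{mandatory}, meaning $C_c\subseteq\mods(u)$. In a second variant, decide whether it is \emph{forbidden}, meaning $C_c\cap\mods(u)=\emptyset$.
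\item \textbf{IIR.} Decide whether $x_i$ is \emph{irrelevant}, meaning that $C_c$ is closed under flipping $x_i$.
\item \textbf{IMO.} Decide whether $x_i$ is \emph{monotone}, meaning that $C_c$ is closed under $\vec z\mapsto\vec z[x_i\leftarrow1]$. In a second variant, decide whether it is \emph{anti-monotone}, meaning that $C_c$ is closed under $\vec z\mapsto\vec z[x_i\leftarrow0]$.
\end{itemize}
\end{definition}

The problems EMC[1], ECO[1] and EIN[1] ask for just one of the objects to be enumerated, or a report that there is none. The results below hold for each variant of IMA and IMO separately.

\section{On the Intelligibility Gap}\label{sec:main}

The theorem consists of the next two statements, which are Propositions 1 and 2 of \cite{source}.

\begin{proposition}\label{prop:easy}
For decision trees, EMC, ECO and EIN can be solved with polynomial delay, and DPI, CIN, IMA, IIR, IMO and MCP can be solved in polynomial time.
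\end{proposition}

\begin{proof}
One traversal of the tree yields $P_0$ and $P_1$. Every instance reaches exactly one leaf, so the nonempty sets $\mods(t)$, $t\in P_c$, partition $C_c$.

\medskip\noindent\emph{Completion.} The models of a path term $t$ are obtained by filling in its $n-|t|$ missing variables freely.
\begin{itemize}
\item \textbf{CIN, EIN.} The count is $\sum_{t\in P_c}2^{n-|t|}$. To enumerate, run a binary counter over the missing variables of each $t\in P_c$ in turn.
\end{itemize}

\noindent\emph{Consistency test.} Say that a term $u$ \emph{misses} a class if it has no model in it. This is decidable in polynomial time: $u$ misses $C_c$ exactly when $u\wedge t$ contains opposite literals for every $t\in P_c$.
\begin{itemize}
\item \textbf{IMA.} A term is forbidden exactly when it misses $C_c$, and mandatory exactly when the negation of each of its literals does.
\item \textbf{DPI.} Go through the literals of $\vec x$ once, deleting a literal whenever the remaining term still misses $C_{1-c}$. The result is minimal, because a deletion that would admit a model in $C_{1-c}$ still does so after further deletions.
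\item \textbf{IMO, IIR.} The image of $\mods(t)$ under $x_i\leftarrow b$ is described by a term: remove any literal on $x_i$ from $t$, and add the literal expressing $x_i=b$. So $C_c$ is closed under $x_i\leftarrow b$ exactly when this term misses $C_{1-c}$ for every $t\in P_c$. Irrelevance is closure for both values of $b$.
\end{itemize}

\noindent\emph{Projection.} Let $\pi_t(\vec z)$ be $\vec z$ overwritten with the values prescribed by $t$. It makes only the changes that $t$ forces, so it is the unique model of $t$ nearest to $\vec z$.
\begin{itemize}
\item \textbf{ECO.} A member of $C_{1-c}$ nearest to $\vec x$ is also nearest within its own leaf. So among the points $\pi_t(\vec x)$, $t\in P_{1-c}$, output those nearest to $\vec x$.
\item \textbf{EMC.} If an explanation $\vec z$ satisfies $t\in P_c$, then $\pi_t(\vec0)\leq\vec z\leq\vec x$, and minimality gives $\vec z=\pi_t(\vec0)$. So among the points $\pi_t(\vec0)\leq\vec x$, $t\in P_c$, output those with the fewest ones.
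\item \textbf{MCP.} Since $d(\vec x,\vec z)=n-d(\vec1-\vec x,\vec z)$, the answer is $\max_{t\in P_c}d(\vec x,\pi_t(\vec1-\vec x))$.\qedhere
\end{itemize}
\end{proof}

\begin{example}
Take $\vec x=1111$ in Example~\ref{ex:tree}. Projecting $\vec x$ on $P_0$ gives $0011$, $0111$, $1001$ and $1010$, so ECO returns $0111$. Projecting $\vec0$ on $P_1$ gives $1100$ and $1011$, so EMC returns $1100$ and MCP returns $2$.
\end{example}

\begin{proposition}\label{prop:hard}
EMC[1], DPI, ECO[1], CIN, EIN[1], IMA, IIR, IMO and MCP are all {\sf NP}-hard for each of these families: \dnf\ formulae, decision lists, random forests, boosted trees, Boolean multilayer perceptrons and binarized neural networks.
\end{proposition}

\begin{proof}
Fix a family. Put $c=0$ for \dnf\ formulae and $c=1$ for the others. We first deduce the proposition from the following claim, and then prove the claim.

\begin{quote}
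\textbf{Claim.} Given a \cnf\ formula $\varphi$ over $X_m$, $m\geq1$, one can build in polynomial time a classifier in the family, with $2m$ features, whose class $C_c$ is $\{(\vec a,\vec a):\vec a\in\mods(\varphi)\}$.
\end{quote}

\noindent\emph{First part: the nine queries.} Let $\alpha$ be a \cnf\ formula over $x_2,\dots,x_m$, and let
\[
\varphi=\bigwedge_{\delta\in\alpha}(x_1\vee\delta)\ \wedge\ \bigwedge_{j=2}^m(\overline x_1\vee x_j).
\]
The models of $\varphi$ are $\vec1$ and the vectors $(0,\vec a)$ with $\vec a\in\mods(\alpha)$. Applying the claim to $\varphi\wedge\overline x_1$ and to $\varphi$ gives classifiers $\rho$ and $\rho^+$ with
\[
C_c(\rho)=S,\qquad C_c(\rho^+)=S\cup\{\vec1\},\qquad\text{where } S=\{(0,\vec a,0,\vec a):\vec a\in\mods(\alpha)\}.
\]
Every member of $S$ has $x_1=0$, so $\vec1\notin S$. One call to any of the queries tells whether $S$ is empty, that is, whether $\alpha$ is unsatisfiable:
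\begin{itemize}
\item \textbf{CIN, EIN[1]} on $(\rho,c)$. They return $|S|$, and a member of $S$ if there is one.
\item \textbf{ECO[1], DPI} on $(\rho,\vec1)$. The class opposite to that of $\vec1$ is $S$. If $S=\emptyset$, there is no counterfactual and DPI must return $\top$. Otherwise there is a counterfactual and DPI cannot return $\top$.
\item \textbf{IMA} on $(\rho,c)$. The term $x_1$ is mandatory exactly when $S=\emptyset$, and $\overline x_1$ is forbidden exactly when $S=\emptyset$.
\item \textbf{IIR, IMO} on $(\rho,x_1)$. If $S=\emptyset$, then $\rho$ is constant and every closure property holds. If $\vec z\in S$, then $\vec z[x_1\leftarrow1]\notin S$. This pair shows that $x_1$ is neither irrelevant nor monotone for class $c$, and is not anti-monotone for class $1-c$.
\item \textbf{EMC[1], MCP} on $(\rho^+,\vec1)$. Any member of $S$ lies strictly below $\vec1$ and is in its class. So EMC[1] returns $\vec1$ exactly when $S=\emptyset$, and MCP returns $0$ exactly when $S=\emptyset$.
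\end{itemize}

\noindent\emph{Second part: the six families.} Now let $\varphi$ be any \cnf\ formula over $X_m$. Give each $x_j$ a twin $y_j$. In every clause, replace $x_j$ by $x_j\vee y_j$ and $\overline x_j$ by $\overline x_j\vee\overline y_j$. Then add the clauses $x_j\vee\overline y_j$ and $\overline x_j\vee y_j$ for $j\in[m]$, which say that $x_j=y_j$. The resulting formula $\psi=\delta_1\wedge\dots\wedge\delta_k$ has as its models exactly the pairs $(\vec a,\vec a)$ with $\vec a\in\mods(\varphi)$. Moreover, each clause mentions both twins of a pair or neither. It remains to make $\mods(\psi)$ the class $C_c$.
\begin{itemize}
\item \textbf{\dnf\ formulae and decision lists.} Each $\neg\delta_i$ is a term. Take $\neg\delta_1\vee\dots\vee\neg\delta_k$, and $\langle\neg\delta_1,0\rangle,\dots,\langle\neg\delta_k,0\rangle,\langle\top,1\rangle$, respectively.

\item \textbf{Random forests and boosted trees.} A clause is computed by a tree that tests its literals in turn, answering $1$ at the first true one and $0$ if there is none. Take these $k$ trees and $k-1$ copies of the leaf $0$, with equal weights in the boosted case. A majority needs $k$ votes, hence all $k$ clauses.

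\item \textbf{Perceptrons and binarized networks.} Let $s_i$ be the sum of the literals of $\delta_i$, reading $\overline v$ as $1-v$, so that $\delta_i$ says $s_i\geq1$. Let $r_i$ be the sum of $x_j-y_j$ over the pairs absent from $\delta_i$. Then $\psi$ is equivalent to the system
\begin{equation}\label{eq:pair}
s_i+r_i\geq1,\qquad s_i-r_i\geq1\qquad(i\in[k]).
\end{equation}
Indeed, adding the two inequalities gives $s_i\geq1$. Conversely, a model of $\psi$ has $s_i\geq 1$ and $r_i=0$.

For a perceptron, use one hidden neuron per inequality, and an output neuron with weights $1$ and bias $-2k$.

For a binarized network, observe that every feature has coefficient $\pm1$ in every inequality of \eqref{eq:pair}. These coefficients are unchanged if we write each feature as $(u+1)/2$ with $u\in\{-1,1\}$ and multiply by $2$. So one internal block tests the $2k$ inequalities, with results $h_1,\dots,h_{2k}\in\{-1,1\}$. Take the scores $w_2=\sum_l h_l-2k+1$ and $w_1=-w_2$. Then $w_2>w_1$ exactly when every $h_l$ is $1$.
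\end{itemize}
Each construction takes polynomial time, which proves the claim.
\end{proof}

We now compare these proofs with the earlier ones. For Proposition~\ref{prop:easy}, the argument in \cite{source} uses the sufficient conditions of \cite{AKM20} and seven properties of decision trees from \cite{KLMT13}. It adds an inductive construction of a tree representing the optimal models, and an argument that the forgetting operation required in \cite{AKM20} can be bypassed. None of this is needed above. In particular, EMC and ECO have at most one answer per leaf, so all their answers are found in polynomial total time. The greedy algorithm for DPI \cite{IIM20} and the leaf-by-leaf treatment of ECO \cite{AH19,power,HIIM21} are known, and counting by paths is folklore. The point here is that the same operations settle the other five queries.

For Proposition~\ref{prop:hard}, the nine arguments in \cite{source} use six formulae. Our $\varphi\wedge\overline x_1$ is equivalent, up to renaming, to the one used there for IMO, and $\varphi$ is a variant of the one used for EMC[1]. Making seven queries decide whether the same classifier is constant follows the viewpoint of \cite{OPRS24}. The decision list is Rivest's \cite{Rivest87}. The padded forest, the two-level shape of the networks, and the use of duplicated inputs to cancel weights all appear in \cite{source}.

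The binarized network of \cite{source}, however, is checked only on inputs whose twins agree, while the queries range over all inputs. For the unsatisfiable formula $x_1\wedge\overline x_1$, that construction has hidden weights $(-1,-1)$ and $(1,1)$, both with bias $-1$. On the input $(1,-1)$, both neurons report a satisfied clause, the scores are $(w_1,w_2)=(2,3)$, and the network accepts. Thus the reductions do not transfer as written. The hardness proofs for verification of binarized networks in \cite{CNHR17,GD26} connect a clause neuron to only a few inputs, so they do not address matrices without zeros.

System~\eqref{eq:pair} is exact on all inputs. Its closest antecedent is the reduction of Frances and Litman \cite{FL97} from 3SAT to computing the radius of a binary code. They describe the doubled vectors as an intersection of polynomially many Hamming balls, that is, by inequalities with coefficients $\pm1$, and the idea of forcing twins to agree in this way is theirs. Here no separate forcing lemma is required: the equalities $x_j=y_j$ are written as ordinary clauses, and the same addition of two inequalities verifies every clause.

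\section{Conclusion}\label{sec:concl}

The intelligibility gap has an elementary explanation. A decision tree lists each class as a disjoint union of terms, and the nine queries can be answered term by term. Each of the other six families can represent the doubled models of a \cnf\ formula, with or without the extra point $\vec1$, and every query detects whether such a model exists. The networks involved have one hidden layer, with all weights equal to $\pm1$.

The proof of Proposition~\ref{prop:easy} uses only the two lists of disjoint terms, and the first part of the proof of Proposition~\ref{prop:hard} uses only the claim. To place a further family on either side of the gap, it therefore suffices to establish one of these two representation properties.

\end{document}
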